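# Optimal High-Probability Guarantees of Reweighted SGD for Pairwise Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

For pairwise learning with convex, nonsmooth losses, Lei, Liu and Ying proved a dimension-independent excess risk bound of order $\log n\,\log(\log n/\delta)/\sqrt n$ at confidence $1-\delta$. We determine the optimal bound as a function of the sample size $n$, the number $T$ of gradient computations, the confidence and the variance. Let $\ell\asymp\log(1/\delta)$, let the loss be $G$-Lipschitz, and let the best model have norm at most $D$. A reweighted stochastic gradient method attains excess risk of order
$$D\Big(\sigma\sqrt{\ell/n}+\tau\sqrt{\ell}/n+G(\ell/n)^{3/2}+G\sqrt{\ell/T}\Big).$$
Here $\sigma^2$ bounds the variance of the first Hoeffding projection of the gradient, and $\tau\le G$ bounds the distance of the remaining part from kernels of rank $\ell$. We prove that the first three terms cannot be improved, and that the fourth cannot be improved when $\tau=G$, which imposes no rank condition. The usual term $G\ell/n$ in the deviation of a U-statistic is absent. For degenerate problems of bounded rank the optimal rate is $n^{-3/2}$, while empirical risk minimization can have error of order $n^{-1}$.

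## 1 Introduction

Ranking, metric learning and AUC maximization evaluate a model on two examples at a time. A sample of size $n$ then supplies about $n^2$ losses, which are dependent. A basic question is how much a learner can extract from them, at what confidence, and with how many gradient computations.

Lei, Liu and Ying [14] approached this question through uniform stability. They proved a generalization bound with variance information (their Theorem 2) and applied it to a localized version of stochastic gradient descent (SGD). For convex Lipschitz losses, their Theorem 8 gives
$$F(\mathbf w)-F(\mathbf w^*)=O\big(D\log n\,\log(\log n/\delta)/\sqrt n\big)\tag{1.1}$$
with probability $1-\delta$ and $O(n)$ gradient computations. The variance does not appear in (1.1).

The theory of U-statistics suggests a better target. At a fixed model, the empirical gradient deviates from its mean by order
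$$\sigma\sqrt{\ell/n}+G\ell/n,\qquad \ell\asymp\log(1/\delta),\tag{1.2}$$
where $\sigma^2$ is the variance of its first projection. We take $D$ times (1.2) as the benchmark and show that it can be beaten. The term $G\ell/n$ comes from chance imbalances of the sample in a few directions, and small changes to the weights of the examples remove them. We make three contributions.

1. We prove a generalization bound for reweighted pairwise averages in which $G\ell/n$ is replaced by $\tau\sqrt\ell/n+G(\ell/n)^{3/2}$. It holds even if an opponent perturbs the weights afterwards.

2. We turn this bound into a stochastic gradient algorithm for nonsmooth convex problems in any dimension. The good weights depend on the unknown minimizer, and a joint search over weights and models is not convex. We relax this search to a convex-concave game without losing in the rate.

3. We prove matching lower bounds. Without a rank condition, the minimax excess risk at confidence $1-\delta$ has order $D\big(\sigma\sqrt{\ell/n}+G\sqrt\ell/n+G(\ell/n)^{3/2}+G\sqrt{\ell/T}\big)$ whenever $\delta\le1/32$ and $\ell\le\min\{n,T\}$.

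Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 contains the excess risk bounds and Section 5 concludes. All proofs are in the appendix.

## 2 Related Work

We begin with stability. The analysis in [14] builds on [4, 13]. Nguyen-Cung and Nguyen [18, 19] have since removed the factor $\log n$ from the underlying moment inequality and from the risk bounds for strongly convex minimization. Matching tail bounds appear in [9, 19]. These advances do not change the exponent in (1.1): regularization of strength $\lambda$ gives stability $G^2/(\lambda n)$ and bias $\lambda D^2$, whose sum is at least $GD/\sqrt n$. The pairwise algorithms in [22] also have rate $n^{-1/2}$. One pass of SGD over disjoint pairs gives $GD\sqrt{\ell/n}$ by the classical analysis [17], and this is optimal when $\sigma\asymp G$.

We next consider U-statistics. Clémençon, Lugosi and Vayatis [5] used the variance of the first projection to obtain fast rates for ranking, under complexity assumptions on the model class. Giné, Latała and Zinn [11] described the tails of degenerate U-statistics. Their term of order $\ell/n$ is governed by the operator norm of the kernel, and it is this term that reweighting removes. The median-of-means estimator of Joly and Lugosi [12] needs only second moments, and its guarantee for degenerate pairwise kernels is again of order $\ell/n$.

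Several of our tools come from other settings. Iterative localization is due to Feldman, Koren and Talwar [10], and we use it at the population level as in [1, 7]. The weights in Lemma A.3 are a ridge form of calibration weights [8]. Lemma A.2 is the standard truncation argument behind trimmed means [15]. Weights in a $\chi^2$ ball, and stochastic gradient methods for them, appear in [16]. Min-max comparison of two models is used in robust regression [2], and our penalty for leaving a constraint set follows [6]. The new ingredients are the two-sided balancing in Theorem 1, the convex relaxation in Algorithm 1, and the lower bound of order $(\ell/n)^{3/2}$.

## 3 Problem Formulation

### 3.1 Pairwise Learning and Variance Information

Let $\rho$ be a probability measure on a standard Borel space $\mathcal Z$, and let $Z,Z'\sim\rho$ be independent. Let $\mathcal W\subseteq\mathbb R^d$ be closed and convex with $0\in\mathcal W$. We allow $\mathcal W=\mathbb R^d$. The loss $f(\mathbf w;z,z')$ is measurable, integrable and symmetric in $(z,z')$. Symmetrizing a loss leaves the risk unchanged and doubles the cost of a gradient.

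The population risk is $F(\mathbf w)=\mathbb E f(\mathbf w;Z,Z')$. We assume that it has a minimizer $\mathbf w^*$ on $\mathcal W$ with $\|\mathbf w^*\|\le D$. The learner receives $n$ independent examples and accesses the loss through *gradient computations*. Each returns the value and a subgradient $\nabla f$ at a chosen model and a chosen pair of training examples.

We write $\lesssim$ and $O(\cdot)$ for bounds up to absolute constants, and $\operatorname{avg}$ for an average over indices in $[m]=\{1,\dots,m\}$. For a family $x=(x_i)_{i\in[m]}$ of numbers or vectors, $\|x\|_m^2=\operatorname{avg}_i\|x_i\|^2$. Euclidean projection onto a set $\mathcal C$ is denoted by $\Pi_{\mathcal C}$.

**Definition 1 (Regular Kernel).** Let $g:\mathcal Z^2\to\mathbb R^d$ be symmetric and measurable with $\|g\|\le G$. Its Hoeffding components are
$$g_1(z)=\mathbb E g(z,Z')-\mathbb Eg,\qquad g_2(z,z')=g(z,z')-\mathbb Eg-g_1(z)-g_1(z').$$
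For an integer $\ell\ge1$, we call $g$ *$(\sigma,\tau,\ell)$-regular* if there are square-integrable $\varphi_k:\mathcal Z\to\mathbb R$ and $y_k:\mathcal Z\to\mathbb R^d$ such that
$$\mathbb E\|g_1(Z)\|^2\le\sigma^2,\qquad \mathbb E\Big\|g_2(Z,Z')-\sum_{k=1}^{\ell}\varphi_k(Z)y_k(Z')\Big\|^2\le\tau^2 .$$

**Assumption 1 (Convexity and Lipschitz Continuity).** For all $z,z'$, the function $f(\cdot\,;z,z')$ is convex and $G$-Lipschitz on $\mathbb R^d$.

**Assumption 2 (Variance).** For every $\mathbf w\in\mathcal W$, each element of $\partial F(\mathbf w)$ is the mean of some $(\sigma,\tau,\ell)$-regular kernel $g$ with $g(z,z')\in\partial f(\mathbf w;z,z')$.

**Remark 1.** Under Assumption 1, every subgradient of $F$ is the mean of a measurable selection of subgradients of $f$ [21], and this selection can be symmetrized. Hence Assumption 2 always holds with $\sigma=\tau=G$. Taking $\varphi_k=0$ shows that the choice $\tau=G$ never imposes a restriction. Where $F$ is differentiable, the assumption concerns only $\nabla f(\mathbf w;\cdot,\cdot)$.

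For a differentiable loss, one can take $\sigma=0$ if a group preserves both $\rho$ and the loss and acts transitively on the support of $\rho$. One can take $\tau=0$ if each gradient kernel is a sum of $\ell$ products $\varphi_k(z)y_k(z')$.

### 3.2 Reweighting and Generalization

Let $S=(z_i)_{i\in[m]}$ and $\tilde S=(\tilde z_j)_{j\in[m]}$ be independent samples from $\rho$, and set $r=30\sqrt{\ell/m}$. For families of $m$ vectors in a Euclidean space, define the convex sets
$$\mathcal S_k=\big\{p:\ \max_i\|p_i\|\le2,\ \operatorname{avg}_i\|p_i\|^k\le r^2\big\},\qquad k=1,2 .$$
Elements of $\mathcal S_2$ can tilt every example slightly, and elements of $\mathcal S_1$ can delete about $\ell$ examples. A *test array* is an array in $\mathbb R^d$ of the form
$$Q_{ij}=q+q_j+q'_i,\qquad \|q\|\le2,\quad (q_j)_j\in\mathcal S_2,\quad (q'_i)_i\in\mathcal S_1 .$$
The next theorem takes the place of the stability bound in [14]. It is proved in Appendix A.

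**Theorem 1 (Generalization after Reweighting).** *Let $g$ be $(\sigma,\tau,\ell)$-regular and $r\le1$. With probability at least $1-17e^{-\ell}$, there are $a\in[0,2]^m$ and $b\in\{0,1\}^m$ with $\|a-1\|_m\le r/2$ and $\|b-1\|_m\le r/2$ such that, for all test arrays $Q$,*
$$\Big|\operatorname{avg}_{i,j}a_ib_j\big\langle g(z_i,\tilde z_j)-\mathbb Eg,\,Q_{ij}\big\rangle\Big|\lesssim\sigma\sqrt{\frac\ell m}+\frac{\tau\sqrt\ell}{m}+G\Big(\frac\ell m\Big)^{3/2}.$$

**Remark 2.** The weights depend on $\rho$, so the learner cannot compute them. It only needs to compete with them in a game. Uniformity over $Q$ ensures that they remain good against every move of the other player.

## 4 Pairwise Learning with Convex Loss Functions

Throughout this section we write
$$\mathcal E(n,T,\ell)=\sigma\sqrt{\frac\ell n}+\frac{\tau\sqrt\ell}{n}+G\Big(\frac\ell n\Big)^{3/2}+G\sqrt{\frac\ell T}.$$

### 4.1 Convex and Nonsmooth Problems

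We first describe one phase of the method. Given a center $\mathbf c\in\mathcal W$, a radius $R$ and a parameter $0<\lambda\le G$, put
$$\mathcal K=\{x:\|x\|\le1,\ \mathbf c+Rx\in\mathcal W\},\qquad \phi_{ij}(x)=\frac1Rf(\mathbf c+Rx;z_i,\tilde z_j)+\frac\lambda2\|x\|^2 .$$
A weight $A$ and a model $x$ are encoded together as a point of the compact convex set
$$\mathcal C=\{(A,Ax):0\le A\le2,\ x\in\mathcal K\}\subset\mathbb R^{d+1},$$
with $x=0$ when $A=0$. Two players compare their models through the payoff $A\tilde A\,(\phi_{ij}(x)-\phi_{ij}(\tilde x))$. This is convex in $(A,Ax)$ and concave in $(\tilde A,\tilde A\tilde x)$.

The players hold states $\omega=(v,p,p')$ and $\tilde\omega=(\tilde v,\tilde p,\tilde p')$ in $\Omega=\mathcal K\times\mathcal S_2\times\mathcal S_1$, where the last two factors have entries in $\mathbb R^{d+1}$. On the pair $(i,j)$ they propose
$$P_{ij}=(1,v)+p_i+p'_j,\qquad \tilde P_{ij}=(1,\tilde v)+\tilde p_j+\tilde p'_i .$$
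Write $\Pi_{\mathcal C}P_{ij}=(A,Ax)$ and $\Pi_{\mathcal C}\tilde P_{ij}=(\tilde A,\tilde A\tilde x)$. Let $\mathbf n$ be the unit vector along $P_{ij}-\Pi_{\mathcal C}P_{ij}$, or zero if this difference vanishes, and define $\tilde{\mathbf n}$ likewise. The feedback vectors are
$$\begin{aligned}
s_{ij}&=\tilde A\,\big(\phi_{ij}(x)-\phi_{ij}(\tilde x)-\langle\nabla\phi_{ij}(x),x\rangle,\ \nabla\phi_{ij}(x)\big)+20G\,\mathbf n,\\
\tilde s_{ij}&=A\,\big(\phi_{ij}(\tilde x)-\phi_{ij}(x)-\langle\nabla\phi_{ij}(\tilde x),\tilde x\rangle,\ \nabla\phi_{ij}(\tilde x)\big)+20G\,\tilde{\mathbf n}.
\end{aligned}\tag{4.1}$$
Together they cost two gradient computations.

> **Algorithm 1: Reweighted SGD, $\mathrm{RSGD}(\mathbf c,R,\lambda,m,N,\ell)$**
>
> Take fresh samples $S,\tilde S$ of size $m$. Set $\omega=\tilde\omega=0$ and $\eta=G^{-1}\sqrt{\ell/N}$.
>
> For $t=1,\dots,N$:
> 1. Record $v_t=v$, draw $(i,j)$ uniformly from $[m]^2$, and compute (4.1).
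> 2. Subtract $\eta s_{ij}$ from $p_i$ and $p'_j$, and subtract its last $d$ coordinates from $v$.
> 3. Subtract $\eta\tilde s_{ij}$ from $\tilde p_j$ and $\tilde p'_i$, and subtract its last $d$ coordinates from $\tilde v$.
> 4. Project both states onto $\Omega$.
>
> Return $\mathbf c+\frac RN\sum_{t=1}^Nv_t$.

> **Algorithm 2: Localized Reweighted SGD**
>
> Set $\mathbf w_0=0$, $\lambda_k=2^{k-1}C_*\mathcal E(n,T,\ell)$ and $R_k=4^{1-k}D$.
>
> For $k=1,2,\dots$, as long as $\lambda_k\le G$, compute
> $$\mathbf w_k=\mathrm{RSGD}\big(\mathbf w_{k-1},R_k,\lambda_k,\lfloor n/(4k^2)\rfloor,\lfloor T/(4k^2)\rfloor,k\ell\big).$$
> Return the last iterate $\hat{\mathbf w}$.

Our main result is proved in Appendix B.

**Theorem 2 (Excess Risk Bound).** *There is an absolute constant $C_*$ with the following property. Let $\delta\in(0,1)$, let $\ell\ge\log(70/\delta)$ be an integer, and let Assumptions 1 and 2 hold. Algorithm 2 uses at most $n$ examples and $T$ gradient computations, and with probability at least $1-\delta$,*
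$$F(\hat{\mathbf w})-F(\mathbf w^*)\le C_*D\bigg(\sigma\sqrt{\frac\ell n}+\frac{\tau\sqrt\ell}{n}+G\Big(\frac\ell n\Big)^{3/2}+G\sqrt{\frac\ell T}\bigg).\tag{4.2}$$
*Assumption 2 is needed only at models whose excess risk is at most the right-hand side of (4.2).*

**Remark 3.** With $\sigma=\tau=G$ and $T=n$, only Assumption 1 is needed, and we recover the rate $GD\sqrt{\ell/n}$ of one-pass SGD. In particular, Theorem 2 contains (1.1).

The gain over (1.2) appears when $\sigma\ll G\sqrt{\ell/n}$ and $T$ is large. For $\sigma=0$, $\tau=G$ and $T=n^2$, it is a factor of order $\min\{\sqrt\ell,\sqrt{n/\ell}\}$, which reaches $n^{1/4}$. For $\sigma=\tau=0$ and $T=n^3$, the rate at fixed confidence is $n^{-3/2}$, compared with $n^{-1}$ in (1.2) and $n^{-1/2}$ in (1.1).

**Remark 4.** Empirical risk minimization does not satisfy (4.2). Take uniform signs $z_i$, $\mathcal W=[-1,1]$ and $f(w;z,z')=w(zz'-t)$ with $0<t\le1$. Here $\sigma=\tau=0$. The empirical minimizer has excess risk $2t$ whenever $(\sum_iz_i)^2>n+tn(n-1)$. By the binomial lower tail bound, this event has probability above $\delta$ for some $t\asymp\log(1/\delta)/n$, provided $\log(1/\delta)$ lies between a large constant and $n$.

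### 4.2 Strongly Convex Problems

Quadratic growth of the population risk, which follows from strong convexity, squares the rate.

**Corollary 3.** *Let Assumptions 1 and 2 hold on all of $\mathcal W$ with $\ell\ge\log(70/\delta)$. Suppose that $F(\mathbf w)-F(\mathbf w^*)\ge\frac\mu2\|\mathbf w-\mathbf w^*\|^2$ on $\mathcal W$. A restarted version of Algorithm 2 uses at most $n$ examples and $T$ gradient computations, and with probability at least $1-2\delta$,*
$$F(\hat{\mathbf w})-F(\mathbf w^*)\lesssim\frac1\mu\Big(\frac{\sigma^2\ell}{n}+\frac{\tau^2\ell}{n^2}+\frac{G^2\ell^3}{n^3}+\frac{G^2\ell}{T}\Big).$$

**Remark 5.** For nonsmooth losses, stability gives bounds of order $G^2/(\mu n)$, up to logarithmic factors [13, 14, 19]. Corollary 3 can be as small as order $n^{-3}$.

### 4.3 Lower Bounds

The following theorem is proved in Appendix C.

**Theorem 4 (Lower Bound).** *Let $0\le\sigma,\tau\le G$ and $0<\delta\le1/32$, and suppose that $\ell=\lceil\log(70/\delta)\rceil\le\min\{n,T\}$. Consider any randomized learner that uses $n$ examples and at most $T$ gradient computations and outputs $\hat w\in\mathcal W=[-D,D]$. There is a problem satisfying Assumptions 1 and 2 on which, with probability greater than $\delta$,*
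$$F(\hat w)-F(w^*)\gtrsim D\bigg(\sigma\sqrt{\frac\ell n}+\frac{\tau\sqrt\ell}{n}+G\Big(\frac\ell n\Big)^{3/2}+\tau\sqrt{\frac\ell T}\bigg).$$

**Remark 6.** For $\tau=G$, Theorems 2 and 4 match for all $n,T,\delta,\sigma$ in this range. In that class, going below $n^{-1/2}$ therefore requires more than $O(n)$ gradient computations. For smaller $\tau$, the three statistical terms still match, but we do not prove that the term in $T$ is optimal.

## 5 Conclusion

We have determined the high-probability minimax rate of convex Lipschitz pairwise learning in terms of the variance of the first projection. The rate is smaller than the deviation of the empirical gradient suggests, and a stochastic gradient method attains it by learning weights together with the model.

The method needs upper bounds on $\sigma,\tau,G,D$, and we have not optimized the constants. Its efficiency is measured in gradient computations: it also stores $O(nd)$ numbers and projects them at each step. Adaptation to unknown $\sigma$ and $\tau$, and the exact gradient complexity when $\tau\ll G$, remain open.

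# Appendix

## A Proof of Theorem 1

Put $\kappa=\sqrt{\ell/m}$, so that $r=30\kappa$ and $m^{-1/2}\le\kappa$. A bar denotes an average over $[m]$. We use the following consequence of Bousquet's version of Talagrand's inequality.

**Lemma A.1** ([3]). *Let $Y_1,\dots,Y_m$ be i.i.d. in a separable Banach space, with $\|Y_1-\mathbb EY_1\|\le M$. Suppose that the norm is the supremum of countably many linear functionals, each with variance at most $V^2$ at $Y_1$. With probability at least $1-e^{-\ell}$,*
$$\|\bar Y-\mathbb EY_1\|\le2\,\mathbb E\|\bar Y-\mathbb EY_1\|+2V\kappa+2M\kappa^2 .$$

In a Hilbert space with $\mathbb E\|Y_1-\mathbb EY_1\|^2\le V^2$, this gives
$$\|\bar Y-\mathbb EY_1\|\le4V\kappa+2M\kappa^2.\tag{A.1}$$

**Lemma A.2 (Trimming).** *Let $\psi:\mathcal Z\to\mathbb R^d$ satisfy $\mathbb E\psi=0$ and $\mathbb E\|\psi\|^2\le\nu^2$, where $\nu>0$. Let $b_i=\mathbb I[\|\psi(z_i)\|\le\nu/\kappa]$. With probability at least $1-3e^{-\ell}$,*
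$$\|b-1\|_m\le3\kappa,\qquad\|(b_i\psi(z_i))_i\|_m\le3\nu,\qquad\|\operatorname{avg}_ib_i\psi(z_i)\|\le9\nu\kappa .$$

*Proof.* We apply (A.1) three times. The variable $1-b_i\in[0,1]$ has mean and variance at most $\kappa^2$, so its average is at most $7\kappa^2$.

The variable $b_i\|\psi(z_i)\|^2\in[0,\nu^2/\kappa^2]$ has mean at most $\nu^2$ and variance at most $\nu^4/\kappa^2$, so its average is at most $7\nu^2$.

Finally, $\|\mathbb Eb_i\psi(z_i)\|\le\mathbb E(1-b_i)\|\psi(z_i)\|\le\nu\kappa$, and (A.1) applies to $b_i\psi(z_i)$ with $V=\nu$ and $M=2\nu/\kappa$. □

The next lemma shows that a small tilt removes the deviation of order $M\kappa$ from an empirical mean.

**Lemma A.3 (Balancing).** *Let $\xi_1,\dots,\xi_m$ be i.i.d. and centered in a separable Hilbert space, with $\|\xi_1\|\le M$ and $M>0$. Suppose that $\mathbb E\operatorname{dist}(\xi_1,U)^2\le\tau_0^2$ for a subspace $U$ of dimension at most $\ell$. There are weights $\alpha$, measurable in $(\xi_i)_i$, such that with probability at least $1-2e^{-\ell}$,*
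$$\alpha\in[0,2]^m,\qquad\|\alpha-1\|_m\le8\kappa,\qquad\|\operatorname{avg}_i\alpha_i\xi_i\|\le8\tau_0/\sqrt m+160M\kappa^2 .$$

*Proof.* Define
$$\Sigma=\mathbb E\,\xi_1\otimes\xi_1,\qquad\hat\Sigma=\operatorname{avg}_i\xi_i\otimes\xi_i,\qquad\gamma=\tau_0^2/\ell+400M^2\kappa^2,\qquad\zeta_i=(\Sigma+\gamma I)^{-1/2}\xi_i .$$
Then $\|\zeta_i\|\le1/(20\kappa)$. The covariance of $\zeta_1$ is bounded both by $I$ and by $\Sigma/\gamma$. Taking its trace separately on $U$ and $U^\perp$ gives $\mathbb E\|\zeta_1\|^2\le\ell+\tau_0^2/\gamma\le2\ell$. Lemma A.1 with $V=1$ yields, with probability at least $1-e^{-\ell}$,
$$\|\bar\zeta\|\le2\sqrt2\,\kappa+2\kappa+\kappa/10\le5\kappa .$$

Next apply Lemma A.1 to $\zeta_i\otimes\zeta_i$ in the operator norm, using the functionals $H\mapsto\pm\langle x,Hx\rangle$ for a countable dense set of unit vectors $x$. The uniform bound and the variance bound can both be taken as $1/(400\kappa^2)$. Comparison with the Hilbert–Schmidt norm bounds the expected deviation by $(\mathbb E\|\zeta_1\|^4/m)^{1/2}\le\sqrt2/20$. With probability at least $1-e^{-\ell}$, the deviation is therefore at most $\sqrt2/10+1/10+1/200<1/2$. This implies
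$$\hat\Sigma+\gamma I\succeq\tfrac12(\Sigma+\gamma I).$$

Set $\theta=(\hat\Sigma+\gamma I)^{-1}\bar\xi$ and $\alpha_i=1-\langle\theta,\xi_i\rangle$. On the two events above,
$$\|\alpha-1\|_m^2+\gamma\|\theta\|^2=\langle\theta,\bar\xi\rangle\le2\|\bar\zeta\|^2\le64\kappa^2 .$$
Hence $|\alpha_i-1|\le8\kappa M/\sqrt\gamma\le2/5$. Moreover, $\operatorname{avg}_i\alpha_i\xi_i=\bar\xi-\hat\Sigma\theta=\gamma\theta$, which has norm at most $8\kappa\sqrt\gamma\le8\tau_0/\sqrt m+160M\kappa^2$. □

*Proof of Theorem 1.* Let $\nu=\sigma+\tau/\sqrt m+G\kappa^2$. The required bound is $O(\nu\kappa)$. The kernel $g_2$ is symmetric, centered in each argument, and bounded by $4G$.

**Step 1: three balancing weights.** In Definition 1 we may replace the $\varphi_k$ by an orthonormal basis of their span and take $y_k(z')=\mathbb E[\varphi_k(Z)g_2(Z,z')]$. The residual
$$\varrho(z')=\mathbb E\Big\|g_2(Z,z')-\sum_k\varphi_k(Z)y_k(z')\Big\|^2$$
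then lies in $[0,16G^2]$ and has mean at most $\tau^2$. By (A.1), $\operatorname{avg}_j\varrho(\tilde z_j)\le(\tau+8G\kappa)^2$ with probability at least $1-e^{-\ell}$.

Condition on such an $\tilde S$. Apply Lemma A.3 to $\xi_i=(g_2(z_i,\tilde z_j))_j$ with the norm $\|\cdot\|_m$, with $U$ spanned by the families $(y_k(\tilde z_j))_j$, and with $\tau_0=\tau+8G\kappa$. This gives weights $\alpha$. Exchanging the samples gives weights $\beta$. They satisfy
$$\big\|\big(\operatorname{avg}_i\alpha_ig_2(z_i,\tilde z_j)\big)_j\big\|_m\lesssim\nu,\qquad\big\|\big(\operatorname{avg}_j\beta_jg_2(z_i,\tilde z_j)\big)_i\big\|_m\lesssim\nu.\tag{A.2}$$

Apply the lemma once more to $g_2(\tilde z_j,\cdot)\in L_2(\rho;\mathbb R^d)$, with $U=\operatorname{span}\{y_k\}$. This gives weights $\beta^0$ that *depend only on $\tilde S$*, for which
$$\psi=\operatorname{avg}_j\beta_j^0g_2(\cdot,\tilde z_j)\quad\text{satisfies}\quad\mathbb E_Z\psi(Z)=0,\qquad\|\psi\|_{L_2(\rho)}\lesssim\nu .$$
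All three weight vectors lie in $[0,2]^m$ and are within $8\kappa$ of $1$ in $\|\cdot\|_m$. This step fails with probability at most $8e^{-\ell}$.

**Step 2: three trimmings.** Apply Lemma A.2 to $g_1$ on $\tilde S$, to $g_1$ on $S$, and, conditionally on $\tilde S$, to $\psi$ on $S$. Call the resulting indicators $b$, $b'$ and $b''$. This step fails with probability at most $9e^{-\ell}$. Define
$$a_i=\alpha_ib_i'b_i'',\qquad\chi_j=\operatorname{avg}_ia_ig_2(z_i,\tilde z_j).$$
Then $\|a-1\|_m\le14\kappa\le r/2$ and $\|b-1\|_m\le r/2$. Since $\operatorname{avg}_i|a_i-\alpha_i|\lesssim\kappa^2$, (A.2) gives $\|\chi\|_m\lesssim\nu$.

Because $a_i=a_ib_i''$, we also have
$$\operatorname{avg}_j\beta_j^0\chi_j=\operatorname{avg}_ia_i\psi(z_i)=\operatorname{avg}_ib_i''\psi(z_i)+\operatorname{avg}_i(a_i-1)b_i''\psi(z_i).$$
Both terms have norm $O(\nu\kappa)$, by Lemma A.2 and the Cauchy–Schwarz inequality. Replacing $\beta^0$ by $1$ costs at most $8\kappa\|\chi\|_m$. Thus $\|\bar\chi\|\lesssim\nu\kappa$.

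**Step 3: testing.** Each of the three families $(\chi_j)$, $(b_jg_1(\tilde z_j))$ and $(b'_ig_1(z_i))$ has $\|\cdot\|_m$-norm $O(\nu)$ and average of norm $O(\nu\kappa)$. Its averaged inner product with any family within $O(\kappa)$ of the constant $q$ is therefore $O(\nu\kappa)$.

Fix a test array $Q$. The array $a_ib_jQ_{ij}$ is within $O(\kappa)$ of $q$ in root mean square, and so are its row and column averages. Since $a_i=a_ib_i'$ and $b_j=b_j^2$, the contributions of $g_1(z_i)$ and $g_1(\tilde z_j)$ are both $O(\nu\kappa)$.

The contribution of $g_2$ equals
$$\operatorname{avg}_j\langle\chi_j,b_j(q+q_j)\rangle+\operatorname{avg}_ia_i\big\langle\operatorname{avg}_jb_jg_2(z_i,\tilde z_j),\,q_i'\big\rangle .$$
The first term is $O(\nu\kappa)$ by the same observation. In the second, replacing $b$ by $\beta$ changes each inner average by at most $4G\|b-\beta\|_m\lesssim G\kappa$. As $\operatorname{avg}_i\|q_i'\|\le r^2$, the total change is $O(G\kappa^3)$. After this replacement, (A.2) and $\|q'\|_m\le\sqrt2\,r$ bound the term by $O(\nu\kappa)$. □

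## B Proofs on Convex Problems

### B.1 Analysis of Algorithm 1

**Lemma B.1.** *There is an absolute constant $C_1\ge1$ with the following property. Let $u$ minimize $F(\mathbf c+Rx)/R+\lambda\|x\|^2/2$ over $x\in\mathcal K$. Let Assumption 1 hold, and let Assumption 2 hold at $\mathbf c+Ru$. If $C_1\mathcal E(m,N,\ell)\le\lambda\le G$, then the output of Algorithm 1 is within $R/4$ of $\mathbf c+Ru$ with probability at least $1-35e^{-\ell}$.*

*Proof.* Write $\mathcal E=\mathcal E(m,N,\ell)$ and $\Pi=\Pi_{\mathcal C}$. Since $G(\ell/m)^{3/2}\le\mathcal E\le G/C_1$, we have $r\le30C_1^{-1/3}$, which is at most $1$ for large $C_1$.

**Step 1: comparators.** By optimality of $u$, some $\bar g\in\partial F(\mathbf c+Ru)$ satisfies $\langle\bar g+\lambda u,x-u\rangle\ge0$ on $\mathcal K$. Let $g$ be a regular kernel with mean $\bar g$, as in Assumption 2, and put $h_{ij}=g(z_i,\tilde z_j)-\bar g$. Then $\|h_{ij}\|\le2G$ and
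$$\phi_{ij}(x)\ge\phi_{ij}(u)+\langle h_{ij},x-u\rangle+\frac\lambda2\|x-u\|^2\qquad\text{for all }x\in\mathcal K.\tag{B.1}$$

The kernel $g$ does not depend on $S$ or $\tilde S$. Apply Theorem 1, and apply it again with the samples exchanged. With probability at least $1-34e^{-\ell}$ we obtain weights $B_{ij}=a_ib_j$ and $\tilde B_{ij}=\tilde a_j\tilde b_i$. Fix such samples and weights, and define
$$\omega^*=\big(u,\ ((a_i-1)(1,u))_i,\ ((b_j-1)(1,u))_j\big).$$
Define $\tilde\omega^*$ in the same way from $\tilde a$ and $\tilde b$. Both states lie in $\Omega$, because $\|(1,u)\|\le\sqrt2$ and $\operatorname{avg}_j|b_j-1|\le r^2/4$. Let $P^*,\tilde P^*$ be their arrays of proposals. Since $B_{ij}(1,u)-P^*_{ij}=(a_i-1)(b_j-1)(1,u)$,
$$\operatorname{avg}_{i,j}\|P^*_{ij}-B_{ij}(1,u)\|\le r^3,\tag{B.2}$$
and the same holds for $\tilde P^*$ and $\tilde B$.

**Step 2: a single pair.** Fix any two states and any pair $(i,j)$, and omit the indices. Let $\Delta=\|P-\Pi P\|$ and $\tilde\Delta=\|\tilde P-\Pi\tilde P\|$. Write $s=s^0+20G\mathbf n$. The subgradients of $\phi$ on $\mathcal K$ have norm at most $2G$, so $\|s^0\|\le13G$ and $\|s\|\le33G$.

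The point $B(1,u)$ belongs to $\mathcal C$, so $\langle\mathbf n,P-B(1,u)\rangle\ge\Delta$. Also $\langle s^0,\Pi P\rangle=A\tilde A(\phi(x)-\phi(\tilde x))$. Consequently,
$$\langle s,P-B(1,u)\rangle\ge A\tilde A\big(\phi(x)-\phi(\tilde x)\big)+7G\Delta-B\langle s^0,(1,u)\rangle .$$
Define the linear map $J(A,V)=V-Au$, which has norm at most $\sqrt2$. Convexity at $x$, followed by (B.1) and $\tilde A\le2$, gives
$$-\langle s^0,(1,u)\rangle\ge\tilde A\big(\phi(\tilde x)-\phi(u)\big)\ge\langle h,J\Pi\tilde P\rangle+\frac\lambda4\|J\Pi\tilde P\|^2 .$$
Since $B\,|\langle h,J(\tilde P-\Pi\tilde P)\rangle|\le6G\tilde\Delta$, it follows that
$$\langle s,P-B(1,u)\rangle\ge A\tilde A\big(\phi(x)-\phi(\tilde x)\big)+7G\Delta-6G\tilde\Delta+B\langle h,J\tilde P\rangle+\frac\lambda4B\|J\Pi\tilde P\|^2 .$$
Add the corresponding inequality for the second player. The payoffs cancel, and the distance terms have a nonnegative sum. Dropping one nonnegative quadratic term leaves
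$$\langle s,P-B(1,u)\rangle+\langle\tilde s,\tilde P-\tilde B(1,u)\rangle\ge B\langle h,J\tilde P\rangle+\tilde B\langle h,JP\rangle+\frac\lambda4\tilde B\|J\Pi P\|^2.\tag{B.3}$$

**Step 3: averaging over pairs.** We have $J\tilde P_{ij}=(\tilde v-u)+J\tilde p_j+J\tilde p_i'$, so $J\tilde P/2$ is a test array. Likewise, $JP/2$ is a test array with the samples exchanged. By Theorem 1, the first two terms on the right of (B.3) have averages of size $O(\mathcal E)$, uniformly over the states.

The function $(B,P)\mapsto B\|J\Pi P\|^2$ is Lipschitz on $[0,2]\times\mathbb R^{d+1}$ with an absolute constant. It equals $\|v-u\|^2$ at $B=1$, $P=(1,v)$. Since $\operatorname{avg}|\tilde B_{ij}-1|\le r$ and $\operatorname{avg}\|P_{ij}-(1,v)\|\le2r$, the last term of (B.3) has average at least $\frac\lambda4(\|v-u\|^2-O(r))$.

Put $X_{ij}=\langle s_{ij},P_{ij}-P^*_{ij}\rangle+\langle\tilde s_{ij},\tilde P_{ij}-\tilde P^*_{ij}\rangle$. Using (B.2) and $Gr^3\lesssim\mathcal E$, we conclude that for all states,
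$$\operatorname{avg}_{i,j}X_{ij}\ge\frac\lambda4\|v-u\|^2-O(\mathcal E+\lambda r).\tag{B.4}$$

**Step 4: optimization error.** Let $X^{(t)}$ be the value of $X_{ij}$ at the states and the pair used in iteration $t$. Each player runs projected gradient descent from zero on affine losses whose gradients have norm at most $33\sqrt3\,G$. Every element of $\Omega$ has squared Euclidean norm at most $1+3mr^2\lesssim\ell$. Expanding the squared distances to $\omega^*$ and $\tilde\omega^*$ and telescoping gives
$$\sum_{t=1}^NX^{(t)}\lesssim\frac\ell\eta+\eta NG^2=2G\sqrt{\ell N}.$$
All proposals have norm at most $6$, so $|X^{(t)}|\lesssim G$. By the Azuma–Hoeffding inequality, with probability at least $1-e^{-\ell}$ the conditional means of the $X^{(t)}$ also sum to at most $O(G\sqrt{\ell N})$. Each conditional mean satisfies (B.4). Jensen's inequality now gives
$$\Big\|\frac1N\sum_{t=1}^Nv_t-u\Big\|^2\lesssim\frac{\mathcal E}\lambda+r\le C_1^{-1}+30C_1^{-1/3}.$$
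For a sufficiently large $C_1$, the left side is at most $1/16$. □

### B.2 Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* Take $C_*=2300C_1$ and write $\mathcal E=\mathcal E(n,T,\ell)$. The claimed bound is $\lambda_1D$. If $\lambda_1>G$, it follows from Lipschitz continuity. Otherwise let $K$ be the number of phases, and let $m_k$ and $N_k$ be the sample size and iteration count in phase $k$. Since $\sum_kk^{-2}<2$, we have $\sum_k2m_k\le n$ and $\sum_k2N_k\le T$.

Every positive integer satisfies $k^{9/2}\le100\cdot2^{k-1}$. For $k\le K$, this gives
$$k^{9/2}\mathcal E\le100\lambda_k/C_*\le G/23 .$$
The last two terms of $\mathcal E$ then force $n,T\ge4k^2$. Hence $m_k\ge n/(8k^2)$ and $N_k\ge T/(8k^2)$, and
$$\mathcal E(m_k,N_k,k\ell)\le23k^{9/2}\mathcal E\le\lambda_k/C_1 .$$
A $(\sigma,\tau,\ell)$-regular kernel is also $(\sigma,\tau,k\ell)$-regular.

Set $\mathbf u_0=\mathbf w^*$, and let $\mathbf u_k$ minimize
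$$F(\mathbf w)+\frac{\lambda_k}{2R_k}\|\mathbf w-\mathbf w_{k-1}\|^2\quad\text{over }\{\mathbf w\in\mathcal W:\|\mathbf w-\mathbf w_{k-1}\|\le R_k\}.$$
Suppose that $\|\mathbf w_{j-1}-\mathbf u_{j-1}\|\le R_j$ for all $j\le k$, which is true for $k=1$. Then $\mathbf u_{j-1}$ is feasible in phase $j$, so
$$F(\mathbf u_k)-F(\mathbf w^*)\le\sum_{j=1}^k\frac{\lambda_jR_j}2=(1-2^{-k})\lambda_1D .$$
In particular, Assumption 2 holds at $\mathbf u_k$. Conditionally on the earlier phases, Lemma B.1 gives $\|\mathbf w_k-\mathbf u_k\|\le R_k/4=R_{k+1}$, except with probability $35e^{-k\ell}$.

The induction therefore succeeds with probability at least $1-70e^{-\ell}\ge1-\delta$. Finally, $G<2\lambda_K$, so $F(\mathbf w_K)-F(\mathbf u_K)\le GR_K/4\le2^{-K}\lambda_1D$. Adding the last two bounds on the risk proves (4.2). □

*Proof of Corollary 3.* The preceding proof applies to real budgets $n,T>0$ and to any starting point in $\mathcal W$ within distance $D$ of $\mathbf w^*$. Let $\mathcal E=\mathcal E(n,T,\ell)$ and $D_j=2^j\cdot1200C_*\mathcal E/\mu$. Choose $j_0\ge1$ with $D_{j_0}\ge D$.

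For $j=j_0,\dots,1$, run Algorithm 2 from the previous output, initially zero. Use radius $D_j$, fresh budgets $n/(2j^2)$ and $T/(2j^2)$, and confidence parameter $j\ell$. The rate function of this run is at most $3j^{9/2}\mathcal E\le150\cdot2^j\mathcal E$.

If the run starts within $D_j$ of $\mathbf w^*$, then, except with probability $70e^{-j\ell}$, its excess risk is at most
$$150\cdot2^jC_*D_j\mathcal E=\frac\mu2D_{j-1}^2 .$$
By quadratic growth, it ends within $D_{j-1}$ of $\mathbf w^*$. The final excess risk is thus at most $\mu D_0^2/2\lesssim\mathcal E^2/\mu$. The total failure probability is at most $140e^{-\ell}\le2\delta$. □

## C Proof of Theorem 4

Put $L=\log(1/(8\delta))$, so that $L\le\ell\le7L$. It suffices to obtain each term of the bound on a separate problem.

All the losses have the form $f(w;z,z')=w\,g(z,z')$ with $|g|\le G$. An output with $\hat w\,\mathbb Eg\ge0$ then has excess risk at least $D|\mathbb Eg|$. In each construction the learner must distinguish a positive mean from a negative one.

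We use Le Cam's inequality [20, Chapter 2]: the two error probabilities of a test between laws $\mathbb P_+$ and $\mathbb P_-$ sum to at least $\frac12\big(\int\sqrt{d\mathbb P_+d\mathbb P_-}\big)^2$. For random signs with means $\pm\varepsilon$, the affinity $\int\sqrt{d\mathbb P_+d\mathbb P_-}$ equals $(1-\varepsilon^2)^{1/2}$.

Let $k\ge L$ and $\varepsilon=\frac12\sqrt{L/k}$. For $k$ independent observations, each with affinity at least $(1-\varepsilon^2)^{3/2}$, one of the error probabilities is at least
$$\tfrac14(1-\varepsilon^2)^{3k}\ge\tfrac14e^{-4k\varepsilon^2}=2\delta.\tag{C.1}$$

**The term $\sigma\sqrt{\ell/n}$.** Take $k=n$. Let $Z$ be a sign with mean $\pm\varepsilon$, and let $g(z,z')=\sigma(z+z')/2$. Then $\mathbb Eg_1^2\le\sigma^2$, $g_2=0$ and $\mathbb Eg=\pm\sigma\varepsilon$. The bound follows from (C.1).

**The term $G(\ell/n)^{3/2}$.** Take $k=n$, $q=\varepsilon^2$ and $\mathcal Z=\{-1,1,\star_+,\star_-\}$. Under $\rho_\pm$, an example equals $\star_\pm$ with probability $q$ and is otherwise a sign with mean $\pm\varepsilon$. The affinity of $\rho_+$ and $\rho_-$ is $(1-\varepsilon^2)^{3/2}$.

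Define a symmetric kernel, for signs $z,z'$, by
$$h(z,z')=q(z+z'),\qquad h(\star_\pm,z)=(1-q)(\pm\varepsilon-z),\qquad h(\star_\pm,\star_\pm)=\pm2(1-q)\varepsilon,$$
and set $h(\star_+,\star_-)=0$. Then $|h|\le2$. Under $\rho_\pm$, for every sign $z$,
$$\mathbb Eh(z,Z')=(1-q)q(z\pm\varepsilon)+q(1-q)(\pm\varepsilon-z)=\pm2q(1-q)\varepsilon=\mathbb Eh(\star_\pm,Z').$$
Thus $g=Gh/2$ has $g_1=0$ almost surely under either law. Each law is supported on three points and $\ell\ge3$, so $g$ is $(0,0,\ell)$-regular. Its mean is $\pm G(1-q)\varepsilon^3$, with $1-q\ge3/4$. The bound follows from (C.1).

**The terms $\tau\sqrt\ell/n$ and $\tau\sqrt{\ell/T}$.** Take $k=\min\{n^2,T\}$. Let $\rho$ be uniform on the cyclic group $\mathbb Z/M\mathbb Z$, and let $g(z,z')=\tau\chi(z+z')$ for a sign-valued function $\chi$. For every $\chi$ we have $g_1=0$, $\mathbb Eg_2^2\le\tau^2$ and $\mathbb Eg=\tau\bar\chi$, where $\bar\chi$ is the average of $\chi$ over the group.

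Draw the values of $\chi$ independently with mean $\pm\varepsilon$. The sample is independent of $\chi$, and the learner reads at most $k$ distinct values of $\chi$. Its entire run can therefore be simulated from $k$ independent signs. By (C.1), for one choice of sign the event $\pm\hat w\ge0$ has probability at least $2\delta$.

For $M$ sufficiently large, the event $\pm\bar\chi<\varepsilon/2$ has probability less than $\delta$. Hence there is a fixed $\chi$ with $\pm\bar\chi\ge\varepsilon/2$ for which $\pm\hat w\ge0$ with probability greater than $\delta$. On this event the excess risk is at least
$$\frac{D\tau\varepsilon}{2}\gtrsim D\tau\Big(\frac{\sqrt\ell}{n}+\sqrt{\frac\ell T}\Big).\qquad\square$$
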